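\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Hypothesis Testing in the Labeled Stochastic Block Model\\ on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two hidden symmetric communities, and suppose that every pair of vertices carries a random label whose law depends on whether the two vertices agree. When all pairs have the same label laws and the graph is sparse, Lelarge, Massouli\'e and Xu found the threshold at which the presence of the communities can be detected.

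We solve the detection problem when every pair has its own label laws. Give each pair a weight equal to its $\chi^2$-information, and let $\Gamma_n$ be the sum over all cycles of the product of the weights. Assuming only that the weights stay away from one, we prove that detection with vanishing error is possible if and only if $\Gamma_n\to\infty$, and that the model is contiguous to its null model if and only if $\Gamma_n$ is bounded. There is no condition on degrees, girth, expansion, rank or symmetry of the label laws. Thus the plain second moment method is always sharp for these models, and a test running in quasi-polynomial time succeeds whenever any test does. It also follows that a random graph with independent edges, with arbitrary probabilities bounded away from one, contains a cycle with high probability exactly when its expected number of cycles diverges.
\end{abstract}

\section{Introduction}
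\subsection{Motivation}
The labeled stochastic block model \cite{HLM} describes a network whose interactions have types, such as ratings or signs, that depend on two hidden communities. Lelarge, Massouli\'e and Xu \cite{LMX} showed that a single number $\tau$ decides whether the communities can be detected. For $\tau>1$, a weighted count of short cycles distinguishes the model from a null model without communities. For $\tau<1$, the second moment of the likelihood ratio is bounded and no test has vanishing error. The two arguments meet because the same series $\sum_k\tau^k/(2k)$ appears in both.

Their model treats all pairs of vertices alike. In applications, the pairs that can interact are often dictated by a given network, and some interactions are much more reliable than others. It is natural to ask what replaces $\tau$ in that case, and whether the agreement between cycle counts and the second moment depends on homogeneity. This paper answers both questions.

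\subsection{Heterogeneous Regime}
We let the label laws depend arbitrarily on the pair and on the number $n$ of vertices. The network may be sparse in one part and dense in another. It may have hubs, bottlenecks or no short cycles, and it need not have a local limit.

Each pair $e$ has an information $\tau_e\in[0,1]$, which equals $\tau/n+O(n^{-2})$ in the model of \cite{LMX}. The usual candidate for a threshold is the spectral radius of the non-backtracking matrix weighted by $\tau_e$. It fails in both directions. Many disjoint noisy triangles make detection easy although this radius is below one. On the complete bipartite graph $K_{2,m}$ with $\tau_e=10/\sqrt m$ the radius tends to $10$, but detection with vanishing error is impossible.

\subsection{Main Results}
The quantity that decides the problem is
\[
\Gamma_n=\sum_{\text{cycles }C}\ \prod_{e\in C}\tau_e .
\]
Assume that no label is almost noiseless, that is, $\tau_e\le\theta$ for a constant $\theta<1$. We prove the following.

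(1) Detection with vanishing error is possible if and only if $\Gamma_n\to\infty$. The model is contiguous to the null model if and only if $\Gamma_n$ is bounded. No test is asymptotically better than a coin flip if and only if $\Gamma_n\to0$.

(2) When $\Gamma_n\to\infty$, a weighted count of cycles of polylogarithmic length succeeds. It can be constructed and evaluated in quasi-polynomial time.

(3) Suppose that labels of information $\tau_0$ are observed on a given graph of average degree $d$ and maximum degree at most $n/\log^7n$. Then detection is possible as soon as $(d-1)\tau_0\ge1$. Random regular graphs show that this is sharp.

That a bounded $\Gamma_n$ prevents detection is a short computation. The content of the paper is the converse, which holds however slowly $\Gamma_n$ diverges and with no loss in the noise level.

\subsection{Related Work}
Sharp detection thresholds are known for models of mean-field type. These include the sparse block model \cite{MNS}, its labeled version \cite{LMX}, denser and contextual versions \cite{Ban,LS}, and spiked Wigner matrices \cite{PWBM}. The underlying cycle expansion goes back to \cite{ALR}. The relation between detection and reconstruction in sparse block models is studied in \cite{MSS}. The plain second moment method is not sharp for planted models in general; see \cite{BMNN,PWBM} for conditioned versions of it.

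For heterogeneous models, spectral methods give sufficient conditions under structural hypotheses. Stephan and Massouli\'e \cite{SM} require a mean matrix of low rank with delocalized eigenvectors. They also prove the reconstruction conjecture of \cite{HLM,LMX}. Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSH} locate the spectral transition of spiked matrices whose noise is supported on a regular graph of degree much larger than $\log^4n$. On arbitrary graphs, Abbe and Boix-Adser\`a \cite{AB} and Polyanskiy and Wu \cite{PW} prove impossibility results for reconstruction by comparison with percolation. The edge probabilities in \cite{AB} are our $\tau_e$. Exact recovery on general graphs is considered in \cite{ABBS}. We know of no earlier necessary and sufficient condition for detection on arbitrary graphs.

Our proof borrows several tools. Second moment bounds in terms of energy are familiar from percolation and broadcasting on trees \cite{Lyons,EKPS}. We use the weighted Ihara--Bass formula \cite{WF} and a discrete form of the loop measures of \cite{LeJan}. Positivity on a universal cover is certified by a recursion along its edges, in the spirit of \cite{AFH}.

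\subsection{Outline}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open. Two auxiliary lemmas are proved in the Appendix.

\section{Model and Notation}\label{sec:model}
For each pair $e$ of vertices in $[n]$, let $\mu_e$ and $\nu_e$ be known probability measures on a label space. They may depend on $n$. Draw $\sigma\in\{\pm1\}^n$ uniformly. Given $\sigma$, draw independent labels $L_e$, $e=\{x,y\}$, from $\mu_e$ if $\sigma_x=\sigma_y$ and from $\nu_e$ otherwise. Let $\PP_n$ be the law of $L=(L_e)$. Under the null model $\QQ_n$, the labels are independent with laws $(\mu_e+\nu_e)/2$. The absence of an edge is treated as a label, and an unobserved pair has $\mu_e=\nu_e$.

Following the choice of weight function in \cite{LMX}, define
\[
W_e=\frac{d(\mu_e-\nu_e)}{d(\mu_e+\nu_e)}(L_e)\in[-1,1],\qquad \tau_e=\EE_{\QQ_n}[W_e^2].
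\]
For a finite label set, $\tau_e=\frac12\sum_\ell(\mu_e(\ell)-\nu_e(\ell))^2/(\mu_e(\ell)+\nu_e(\ell))$.

\begin{definition}
The laws $\PP_n$ and $\QQ_n$ are \emph{asymptotically orthogonal} if $\PP_n(A_n)\to1$ and $\QQ_n(A_n)\to0$ for some events $A_n$. The law $\PP_n$ is \emph{contiguous to} $\QQ_n$ if $\QQ_n(A_n)\to0$ always implies $\PP_n(A_n)\to0$.
\end{definition}

\paragraph{Notation}
A \emph{weighted graph} $p$ is a finite simple graph on a vertex set $V$ with positive edge weights $p_e$. Non-edges have weight zero. Paths and cycles are self-avoiding, and a cycle is identified with its edge set. For an edge set $F$ we write $p(F)=\prod_{e\in F}p_e$, and similarly $\tau(F)$ and $W(F)$. An edge set is \emph{even} if all its degrees are even. We put
\[
\Gamma(p)=\sum_{\text{cycles }C}p(C),\qquad \Gamma_n=\Gamma\big((\tau_e)_e\big).
\]
The \emph{energy} of a probability measure $\pi$ on the cycles of $p$ is
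\[
\calE_p(\pi)=\sum_{C,C'}\frac{\pi(C)\pi(C')}{p(C\cap C')} .
\]
Logarithms are natural, and $\|\cdot\|$ is the spectral norm.

\section{Main Theorems}\label{sec:main}
\subsection{Hypothesis Testing}
\begin{theorem}\label{thm:main}
Fix $\theta<1$, and assume that $\tau_e\le\theta$ for all $e$ and $n$. Let $Y_n=d\PP_n/d\QQ_n$.
\begin{itemize}
\item[(i)] $\PP_n$ and $\QQ_n$ are asymptotically orthogonal if and only if $\Gamma_n\to\infty$.
\item[(ii)] $\PP_n$ is contiguous to $\QQ_n$ if and only if $\Gamma_n=O(1)$, which holds if and only if $\EE_{\QQ_n}[Y_n^2]=O(1)$.
\item[(iii)] For some $c=c(\theta)>0$, the squared Hellinger distance satisfies
\[
c\min\{\Gamma_n,1\}\le\EE_{\QQ_n}\big[(\sqrt{Y_n}-1)^2\big]\le2\min\{\Gamma_n,1\}.
\]
\end{itemize}
\end{theorem}

In the model of \cite{LMX},
\[
\Gamma_n=\sum_{k\ge3}\frac{n(n-1)\cdots(n-k+1)}{2k}\Big(\frac\tau n+O(n^{-2})\Big)^k,
\]
which is bounded for $\tau<1$ and diverges for $\tau\ge1$. The contiguity in (ii) cannot be made mutual in general. If edges occur only across the communities, a triangle is impossible under $\PP_n$ but not under $\QQ_n$.

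\subsection{Weighted Cycle Test}
Our test accepts $\PP_n$ when
\begin{equation}\label{eq:T}
T_\pi=\sum_C\pi(C)\frac{W(C)}{\tau(C)}>\frac12 ,
\end{equation}
where $\pi$ has energy close to one. Such a measure is provided by the following deterministic statement.

\begin{theorem}\label{thm:energy}
Let $\theta<1$, and let $p$ be a weighted graph on $n$ vertices with weights at most $\theta$.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is $A=A(\theta,\epsilon)$ with the following property. If $\Gamma(p)\ge A$, then some probability measure $\pi$ on cycles of length at most $A\log^7n$ has $\calE_p(\pi)\le1+\epsilon$.
\item[(ii)] There is $A'=A'(\theta)$ such that, if $\Gamma(p)>0$, then some $\pi$ has $\calE_p(\pi)\le1+A'/\min\{\Gamma(p),1\}$.
\end{itemize}
\end{theorem}

The difficulty is that $\Gamma(p)$ may be dominated by long cycles that overlap heavily. The proof has three steps. First, a graph that is very close to critical must contain loops on many different scales. This shows that, when the total weight of loops is bounded, a typical loop visits any given set of $N$ vertices only polylogarithmically many times in $N$. Second, if in addition no vertex carries much of this weight, then most loops are cycles and these cycles rarely overlap. Third, any graph with large $\Gamma(p)$ can be brought to this form by lowering weights and splitting vertices.

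\begin{corollary}\label{cor:alg}
Under the assumption of Theorem~\ref{thm:main}, if any test has vanishing error, then so does a test of the form \eqref{eq:T} that uses cycles of length at most $\log^8n$. Given $(\tau_e)$ and $(W_e)$, it can be constructed and evaluated in time $\exp(O(\log^9n))$.
\end{corollary}

\subsection{Labels on a Given Graph}
\begin{corollary}\label{cor:host}
Fix $d>2$ and label laws $\mu,\nu$ of information $\tau_0<1$. Suppose that labels are observed on the edges of a graph $G_n$ on $[n]$ with average degree at least $d$ and maximum degree at most $n/\log^7n$. If $(d-1)\tau_0\ge1$, then $\PP_n$ and $\QQ_n$ are asymptotically orthogonal. If $d$ is an integer, $(d-1)\tau_0<1$ and $G_n$ is a uniform $d$-regular graph, then $\Gamma_n$ is bounded in probability.
\end{corollary}

For the noisy parity measurements of \cite{ABBS} with flip probability $\epsilon$, we have $\tau_0=(1-2\epsilon)^2$.

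\subsection{Random Graphs and Spin Glasses}
\begin{corollary}\label{cor:perc}
Fix $\theta<1$.
\begin{itemize}
\item[(i)] A random graph with independent edges of probabilities $p_e\le\theta$ contains a cycle with probability tending to one if and only if its expected number of cycles tends to infinity.
\item[(ii)] Let $Z_n=\sum_{\sigma\in\{\pm1\}^n}\exp(\sum_{x<y}J_{xy}\sigma_x\sigma_y)$, where the $J_e$ are independent and symmetric with $\EE\tanh^2J_e\le\theta$. Then $Z_n/(2^n\prod_e\cosh J_e)$ tends to zero in probability if and only if its second moment tends to infinity.
\end{itemize}
\end{corollary}

For general increasing properties, expectation thresholds determine thresholds only up to a logarithmic factor \cite{PP}. Part (i) shows that nothing is lost for cycles.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:main}}
We assume Theorem~\ref{thm:energy} here. Under $\QQ_n$ the $W_e$ are independent and centered, and
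\[
Y_n=2^{-n}\sum_\sigma\prod_{x<y}(1+W_{xy}\sigma_x\sigma_y)=\sum_{F\text{ even}}W(F).
\]
Every even set is an edge-disjoint union of cycles, so
\begin{equation}\label{eq:second}
1+\Gamma_n\le\EE_{\QQ_n}[Y_n^2]=\sum_{F\text{ even}}\tau(F)\le e^{\Gamma_n}.
\end{equation}
Hence $\PP_n(A_n)^2\le e^{\Gamma_n}\QQ_n(A_n)$ for all events $A_n$, and a bounded $\Gamma_n$ gives contiguity. The squared Hellinger distance is at most $\min\{2,e^{\Gamma_n}-1\}$, which gives the upper bound in (iii).

Next, $\EE_{\PP_n}[W(C)]=\EE_{\QQ_n}[W(C)Y_n]=\tau(C)$ for every cycle $C$. The term $\EE_{\QQ_n}[W(C)W(C')W(F)]$ vanishes unless $C\triangle C'\subset F\subset C\cup C'$. In that case $F\triangle C\triangle C'$ is an even subset of $C\cap C'$. If $C\ne C'$, this subset is empty. Therefore
\[
\EE_{\PP_n}[W(C)W(C')]=\tau(C\cup C')\quad(C\neq C'),\qquad
\EE_{\PP_n}[W(C)^2]=\tau(C)+\prod_{e\in C}\EE_{\QQ_n}[W_e^3]\le2\tau(C).
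\]
Let $p_e=\min\{\tau_e,\theta\}$, and suppose $\calE_p(\pi)\le1+\epsilon$. The diagonal terms of $\calE_p(\pi)-1$ show that $\sum_C\pi(C)^2/p(C)\le\epsilon/(1-\theta)$. It follows that
\begin{equation}\label{eq:moments}
\EE_{\QQ_n}[T_\pi]=0,\quad \EE_{\PP_n}[T_\pi]=1,\quad
\mathrm{Var}_{\QQ_n}[T_\pi]\le\frac{\epsilon}{1-\theta},\quad
\mathrm{Var}_{\PP_n}[T_\pi]\le\frac{2\epsilon}{1-\theta}.
\end{equation}
By Chebyshev's inequality, the two error probabilities of \eqref{eq:T} sum to at most $12\epsilon/(1-\theta)$. By Theorem~\ref{thm:energy}(i), $\Gamma_n\to\infty$ thus implies orthogonality. Contiguity and orthogonality exclude each other along every subsequence, so (i) and (ii) follow.

Finally, by the Cauchy--Schwarz inequality,
\[
1=\big(\EE_{\QQ_n}[T_\pi(Y_n-1)]\big)^2\le2\,\EE_{\QQ_n}\big[(\sqrt{Y_n}-1)^2\big]\big(\EE_{\PP_n}[T_\pi^2]+\EE_{\QQ_n}[T_\pi^2]\big).
\]
The lower bound in (iii) follows from \eqref{eq:moments} and Theorem~\ref{thm:energy}(ii). \qed

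\begin{remark}\label{rem:theta}
With no bound on the $\tau_e$, the same proof gives contiguity when $\Gamma_n=O(1)$. It gives orthogonality when $\sum_C\prod_{e\in C}\min\{\tau_e,\theta\}\to\infty$ for some $\theta<1$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:energy}}
Fix $\theta\in[1/2,1)$ and $K\ge1$. All weighted graphs have weights at most $\theta$, except the boosted graphs of Lemma~\ref{lem:boost}. We write $\lesssim$ for an inequality that holds up to a factor depending only on $\theta$ and $K$.

\subsubsection*{Loops}
A walk $\gamma=(x_0,\dots,x_k)$ has length $|\gamma|=k$ and weight $p(\gamma)=\prod_ip_{x_{i-1}x_i}$. It is \emph{non-backtracking} (NB) if $x_{i-1}\ne x_{i+1}$ for $0<i<k$. A \emph{loop} rooted at $x_0$ is an NB walk of positive length with $x_k=x_0$ and $x_{k-1}\ne x_1$. For a loop $\gamma$, let $n_S(\gamma)$ be the number of indices $0\le i<k$ with $x_i\in S$, and write $n_x=n_{\{x\}}$. With sums running over loops, define
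\[
m(\gamma)=\frac{p(\gamma)}{|\gamma|},\qquad \Lambda=\Lambda(p)=\sum_\gamma m(\gamma),\qquad r_j(x)=\sum_\gamma m(\gamma)n_x(\gamma)^j\quad(j=1,2).
\]
Loops with no repeated vertex contribute $2\Gamma(p)$ to $\Lambda$. If $f\ge0$ is invariant under rotation of loops, then
\begin{equation}\label{eq:reroot}
\sum_{\gamma\text{ rooted at }x}p(\gamma)f(\gamma)=\sum_\gamma m(\gamma)n_x(\gamma)f(\gamma).
\end{equation}

Let $B$ be the matrix indexed by oriented edges with $B(xy,yv)=p_{yv}$ for $v\ne x$, and with all other entries zero. Then $\Lambda=\sum_k\mathrm{tr}(B^k)/k$. Call $p$ \emph{subcritical} if the spectral radius of $B$ is less than one. This is equivalent to $\Lambda<\infty$, and also to finiteness of the total weight of all NB walks.

For subcritical $p$, let $g(x,y)$ be the total weight of NB walks from $x$ to $y$, including the walk of length zero when $x=y$. Put $u(x)=g(x,x)-1$. For $M\subset V$, let $g_M$ be the corresponding principal submatrix of $g$. Define a matrix $H$ by
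\[
H_{xx}=1+\sum_y\frac{p_{xy}^2}{1-p_{xy}^2},\qquad H_{xy}=-\frac{p_{xy}}{1-p_{xy}^2}\quad(x\ne y).
\]
For connected $p$, let $\widetilde H$ be given by the same formulas on the universal covering tree. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:compare}
Let $p$ be subcritical. Then $g=H^{-1}$ is positive definite. Suppose further that $p$ is connected, that $\Lambda\le K$, and that $N\ge\max\{3,|M|\}$. If
\begin{equation}\label{eq:hardy}
\langle f,\widetilde Hf\rangle\ge\frac1U\sum_{\tilde x\text{ above }M}f(\tilde x)^2
\end{equation}
for all finitely supported $f$ on the covering tree, then $\|g_M\|\le e^{K+2}\,U\log N$.
\end{lemma}

Call $p$ \emph{$\epsilon$-flat} if $r_1(x)\le\epsilon$ for all $x$. A flat graph is subcritical.

\begin{lemma}\label{lem:flat}
For every $\eta\in(0,1/2]$ there is $\epsilon=\epsilon(\theta,\eta)>0$ such that every $\epsilon$-flat graph has $u(x)\le\eta$ and $r_2(x)\le\eta$ for all $x$.
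\end{lemma}

\subsubsection*{A bounded loop weight keeps the graph away from criticality}
For $S\subset V$ and $\kappa>0$, the \emph{boosted} graph has weights $p^{S,\kappa}_e=p_e\exp(\kappa|e\cap S|/2)$. Boosting multiplies the weight of a loop $\gamma$ by $e^{\kappa n_S(\gamma)}$.

\begin{lemma}\label{lem:boost}
There is $c=c(\theta,K)>0$ with the following property. If $\Lambda\le K$, $u\le1$ and $N\ge\max\{3,|S|\}$, then $p^{S,\kappa}$ is subcritical for $\kappa=c/\log^6N$.
\end{lemma}

\begin{proof}
Let $\theta_*=\theta^{3/4}$. Suppose that $p^*=p^{S,\kappa}$ has spectral radius exactly one for some $0<\kappa\le\frac14\log(1/\theta)$, so that $p^*_e\le\theta_*$. By continuity of the spectral radius, it suffices to prove that $\kappa\gtrsim\log^{-6}N$. After passing to a component, we may assume that the graph is connected.

\emph{Step 1: a stationary walk.} The Perron--Frobenius theorem gives a nonzero $\psi\ge0$ on oriented edges such that
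\begin{equation}\label{eq:psi}
\psi(y\to x)=p^*_{xy}\big(h(y)-\psi(x\to y)\big),\qquad\text{where}\quad h(y)=\sum_v\psi(v\to y).
\end{equation}
If $h(y)>0$ and $x$ is adjacent to $y$, then $\psi(x\to y)>0$ or $\psi(y\to x)>0$, and either way $h(x)>0$. So $h>0$ everywhere. For an NB walk $\gamma=(x_0,\dots,x_k)$ with $k\ge1$, put
\[
\xi(\gamma)=\big(h(x_0)-\psi(x_1\to x_0)\big)\,p^*(\gamma)\,\big(h(x_k)-\psi(x_{k-1}\to x_k)\big).
\]
By \eqref{eq:psi}, these numbers are consistent under extension at either end. They define a finite shift-invariant measure $\xi$ on two-sided infinite NB walks $(X_i)$. Its one-vertex marginal is
\[
\xi(x)=h(x)^2-\sum_v\psi(v\to x)^2 .
\]
Iterating \eqref{eq:psi} also gives, for every vertex $y$ and $k\ge1$,
\begin{equation}\label{eq:flow}
\sum_{\gamma=(y=x_0,\dots,x_k)\text{ NB}}p^*(\gamma)\big(h(x_k)-\psi(x_{k-1}\to x_k)\big)=h(y).
\end{equation}

\emph{Step 2: the measure of $S$.} Let $o$ maximize $h$. We claim that $\xi(S)\gtrsim h(o)^2$. Since $\psi(v\to o)\le\theta_*h(o)$ for all $v$, we have $\xi(o)\ge(1-\theta_*)h(o)^2$. So we may assume $o\notin S$.

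A walk $\gamma$ that avoids $S$ has $\xi(\gamma)\le h(o)^2p(\gamma)$. Because $p$ is subcritical, almost every $(X_i)$ therefore visits $S$ infinitely often in both directions. Let $Z$ count the visits to $o$ from time $0$ until the next visit to $S$. Kac's formula gives
\[
\int_{X_0\in S}Z\,d\xi=\xi(o),\qquad \int_{X_0\in S}Z^2\,d\xi\le\xi(o)+2h(o)^2u(o)\le3h(o)^2 .
\]
By the Cauchy--Schwarz inequality, $\xi(S)\ge\xi(o)^2/(3h(o)^2)$, which proves the claim.

\emph{Step 3: balanced vertices.} Let $\delta=(1-\theta^{1/4})/\log N$. Call $x$ \emph{balanced} if $\psi(v\to x)\le(1-\delta)h(x)$ for all $v$. A balanced vertex has $\xi(x)\ge\delta h(x)^2$. We construct a set $M$ of balanced vertices with
\begin{equation}\label{eq:M}
|M|\le N,\qquad \rho:=\xi(S)/\xi(M)\lesssim\log^2N .
\end{equation}
Let $S'=\{x\in S:\xi(x)\ge\xi(S)/(2N)\}$. Then $\xi(S')\ge\xi(S)/2$, and by Step 2 we have $h(x)^2\gtrsim h(o)^2/N$ on $S'$.

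Start from $x_0\in S'$. While $x_i$ is not balanced, move to a neighbor $x_{i+1}$ with $\psi(x_{i+1}\to x_i)>(1-\delta)h(x_i)$. By \eqref{eq:psi},
\[
h(x_i)\le(1-\delta)^{-1}p^*_{x_ix_{i+1}}h(x_{i+1})\le\theta^{1/2}h(x_{i+1}).
\]
So this produces a path $\gamma$ that stops at a balanced vertex $y$ after $k\lesssim\log N$ steps. In particular $(1-\delta)^{-k}\lesssim1$. If $k\ge1$, then
\[
\xi(x_0)\le2h(x_0)\big(h(x_0)-\psi(x_1\to x_0)\big)\lesssim h(y)\,p^*(\gamma)\big(h(x_0)-\psi(x_1\to x_0)\big).
\]
Apply \eqref{eq:flow} to the reversed paths. The starting points with given $y$ and $k$ have total measure $\lesssim h(y)^2\le\xi(y)/\delta$, and this is also true for $k=0$. Summing over $k$ proves \eqref{eq:M} for the set $M$ of endpoints.

\emph{Step 4: a lower bound on $\|g_M\|$.} For a walk $\gamma$, let $F(\gamma)=\frac12\sum_i(\one_S(x_{i-1})+\one_S(x_i))$, so that $p(\gamma)=p^*(\gamma)e^{-\kappa F(\gamma)}$. Condition $\xi$ on $X_0\in M$, and let $t_j$ be the time of the $j$th return to $M$. The conditioned measure is invariant under the return map. By Kac's formula, $F(X_0,\dots,X_{t_j})$ therefore has mean at most $j\rho$.

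Every NB walk $\gamma$ from $x$ to $y$ satisfies $\xi(\gamma)\le h(x)p^*(\gamma)h(y)$. Grouping the walks from $M$ to $M$ by their number of returns and using Jensen's inequality, we get
\[
\sum_{x,y\in M}h(x)g(x,y)h(y)\ge\xi(M)\sum_{j\ge0}e^{-\kappa j\rho}\ge\frac{\xi(M)}{\kappa\rho}.
\]
Since $\sum_{x\in M}h(x)^2\le\xi(M)/\delta$, it follows that
\begin{equation}\label{eq:lower}
\|g_M\|\ge\frac{\delta}{\kappa\rho}\gtrsim\frac1{\kappa\log^3N}.
\end{equation}

\emph{Step 5: an upper bound on $\|g_M\|$.} We verify \eqref{eq:hardy} with $1/U=(1-\theta_*^2)\delta^2/4$. Lift $\psi$, $h$ and $M$ to the covering tree, and root the tree at any vertex $x_*$. Then
\begin{equation}\label{eq:form}
\langle f,\widetilde Hf\rangle=f(x_*)^2+\sum_{x\text{ parent of }y}\frac{(f(y)-p_{xy}f(x))^2}{1-p_{xy}^2}.
\end{equation}
For $q\in(0,1)$ and $s\in[0,1]$, let $\Phi_q(s)=q^2s/(1-(1-q^2)s)$. This is nondecreasing in $q$ and in $s$. Minimizing over $b$ shows that, for real $a,b$,
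\begin{equation}\label{eq:square}
\frac{(b-qa)^2}{1-q^2}\ge sb^2-\Phi_q(s)a^2 .
\end{equation}
Put $z_x(y)=\psi(y\to x)/h(x)$, so that $\sum_yz_x(y)=1$. Let $x$ be the parent of $y$, and write $q=p^*_{xy}$ and $\zeta=1-z_y(x)$. Multiplying the two instances of \eqref{eq:psi} on this edge gives
\[
z_x(y)z_y(x)=q^2(1-z_x(y))(1-z_y(x)),\qquad\text{that is,}\qquad z_x(y)=\Phi_q(\zeta).
\]
If $y\in M$, then $\zeta\ge\delta$. Hence in all cases
\[
s_y:=\frac\zeta2+\frac{\one_M(y)}U\le\frac\zeta2+\frac{(1-q^2)\zeta^2}4\le\frac{\zeta}{2-(1-q^2)\zeta}\le1 .
\]
The value of $\Phi_q$ at the last fraction is $\Phi_q(\zeta)/2$. Since $p_{xy}\le q$, we obtain $\Phi_{p_{xy}}(s_y)\le z_x(y)/2$.

Now apply \eqref{eq:square} with $s=s_y$ to each term of \eqref{eq:form}. The coefficient of $f(y)^2$ is at least $s_y-\zeta/2=\one_M(y)/U$ for $y\ne x_*$, and it is at least $1/2$ at the root. This proves \eqref{eq:hardy}.

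Lemma~\ref{lem:compare} gives $\|g_M\|\lesssim\log^3N$. Comparing this with \eqref{eq:lower} yields $\kappa\gtrsim\log^{-6}N$.
\end{proof}

\begin{lemma}\label{lem:visits}
If $0<\Lambda\le K$ and $u\le1$, then for every nonempty $S\subset V$,
\[
\sum_\gamma m(\gamma)n_S(\gamma)^2\lesssim\Lambda\log^{14}\frac{3K|S|}{\Lambda}\lesssim\sqrt{\Lambda|S|}.
\]
\end{lemma}

\begin{proof}
Let $N=3K|S|/\Lambda$, and take $\kappa$ from Lemma~\ref{lem:boost}. For $x\in S$, let $\ell_j(x)$ be the total weight of the loops rooted at $x$ with $n_S=j$. For a set $A$ of neighbors of $x$, consider those among these loops that leave $x$ through $A$ and finally return from outside $A$. If $A$ is uniformly random, their expected total weight is $\ell_j(x)/4$. Fix an $A$ for which it is at least that.

Every concatenation of such loops is a loop, and its factors can be recovered by counting visits to $S$. Since $p^{S,\kappa}$ is subcritical, we must have $\ell_j(x)e^{\kappa j}/4<1$. By \eqref{eq:reroot}, the loops with $n_S=j$ thus have $m$-weight at most $4|S|e^{-\kappa j}/j$. With $j_0=2\kappa^{-1}\log N$,
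\[
\sum_\gamma m(\gamma)n_S(\gamma)^2\le\Lambda j_0^2+4|S|\sum_{j>j_0}je^{-\kappa j}\le\Lambda j_0^2+\frac{16|S|}{N\kappa^2}\lesssim\Lambda\log^{14}N .
\]
The second inequality of the lemma follows from $\log^{14}N\lesssim\sqrt N$.
\end{proof}

\subsubsection*{Cycles in a flat graph rarely overlap}
\begin{lemma}\label{lem:poisson}
There is $\epsilon_0=\epsilon_0(\theta,K)>0$ such that every $\epsilon_0$-flat graph has $u\le1$ and satisfies the following. If $0<\Lambda\le K$, then $\Gamma(p)\ge\Lambda/4$, and some probability measure $\pi$ on cycles of length $\lesssim\log^7(3K|V|/\Lambda)$ has $\calE_p(\pi)\le1+22/\Lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat}, we may assume that $u,r_2\le2^{-i_0}$, where $i_0\ge5$ is as large as we wish. In this proof, $o(1)$ denotes a quantity that tends to zero as $i_0\to\infty$, uniformly in the graph.

\emph{Step 1: two consequences of flatness.} Put $\varphi(x)=r_2(x)^{1/4}$. By the Cauchy--Schwarz inequality,
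\begin{equation}\label{eq:cs}
\sum_\gamma m(\gamma)n_x(\gamma)n_y(\gamma)\le\varphi(x)^2\varphi(y)^2 .
\end{equation}
Consider the nonempty sets among $S_i=\{x:2^{-i-1}<r_2(x)\le2^{-i}\}$, $i\ge i_0$, and put $N_i=3K|S_i|/\Lambda$. Since $\sum_{x\in S_i}n_x^2\le n_{S_i}^2$, Lemma~\ref{lem:visits} gives $N_i\lesssim2^i\log^{14}N_i$. Hence $\log N_i\lesssim i$. By Lemma~\ref{lem:visits} and Minkowski's inequality,
\begin{equation}\label{eq:size}
\sum_\gamma m(\gamma)\Big(\sum_x\varphi(x)n_x(\gamma)\Big)^2\lesssim\Lambda\Big(\sum_{i\ge i_0}2^{-i/4}i^7\Big)^2=o(1)\Lambda .
\end{equation}
Let $\kappa_i=c/\log^6N_i$ as in Lemma~\ref{lem:boost}, and let $a_i=6\cdot2^{-i/4}/\kappa_i$. Then $6\varphi\le\sum_ia_i\kappa_i\one_{S_i}$, and $\sum_ia_i\le1$ for large $i_0$. By convexity of the exponential,
\begin{equation}\label{eq:finite}
\sum_{\gamma=(x_0,\dots,x_k)\text{ NB}}p(\gamma)\exp\Big(6\sum_{0<l<k}\varphi(x_l)\Big)\le\sum_{\gamma\text{ NB}}\Big(p(\gamma)+\sum_ia_i\,p^{S_i,\kappa_i}(\gamma)\Big)<\infty,
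\end{equation}
where the sums run over NB walks of all lengths.

\emph{Step 2: most loops are cycles.} Cut a loop with a repeated vertex into two closed NB walks. Each of them has the form $\beta\alpha\beta^{-1}$ for a unique loop $\alpha$ and walk $\beta$, where $\beta^{-1}$ is the reversal of $\beta$. So some rotation of the original loop has the form $\alpha\beta\alpha'\beta^{-1}$, where $\alpha,\alpha'$ are loops and $\beta$ is an NB walk. A rotation class of loops $\gamma$ has $m$-weight at most $p(\gamma)$. The classes with $|\beta|=0$ therefore contribute at most
\[
\sum_xr_1(x)^2\le\sum_xr_2(x)\varphi(x)^2=o(1)\Lambda,
\]
by \eqref{eq:size}.

Call $(\alpha,\beta,\alpha')$ a \emph{link} if $\alpha,\alpha'$ are loops, $|\beta|>0$, and $\alpha\beta\alpha'\beta^{-1}$ is a loop. Its weight is $p(\alpha)p(\beta)^2p(\alpha')$. We claim that the links have total weight at most $\Lambda/8$.

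Suppose not. Then the same is true of the links with both loops in some finite family $\calF$ that is closed under rotation. For $\alpha\in\calF$, let $\omega(\alpha)$ be the sum of $p(\beta)^2p(\alpha')$ over the links $(\alpha,\beta,\alpha')$ with $\alpha'\in\calF$. The walks $\beta\alpha'\beta^{-1}$ are distinct closed NB walks at the root of $\alpha$, so $\omega(\alpha)\le\max u\le1/32$. Let $\alpha^{(i)}$ be the rotation of $\alpha$ by $i$ steps, and put $\overline\omega(\alpha)=\sum_{0\le i<|\alpha|}\omega(\alpha^{(i)})$. The links within $\calF$ have total weight $\sum_{\alpha\in\calF}m(\alpha)\overline\omega(\alpha)$.

Repeatedly remove from $\calF$ a rotation class with $\overline\omega<1/16$, and recompute $\omega$. Links are symmetric under $(\alpha,\beta,\alpha')\mapsto(\alpha',\beta^{-1},\alpha)$, so each removal loses at most $1/8$ of the $m$-weight of the class. The total loss is at most $\Lambda/8$. We thus end with a nonempty $\calF$ in which
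\begin{equation}\label{eq:mindeg}
\sum_{0<i<|\alpha|}\omega(\alpha^{(i)})\ge\frac1{16}-\frac1{32}=\frac1{32}\qquad\text{for all }\alpha\in\calF .
\end{equation}
Fix $\alpha_0\in\calF$ with $\omega(\alpha_0)>0$. Consider chains of links within $\calF$ of the form
\[
(\alpha_0,\beta_1,\alpha_1),\ (\alpha_1^{(i_1)},\beta_2,\alpha_2),\ \dots,\ (\alpha_k^{(i_k)},\beta_{k+1},\alpha_{k+1}),\qquad 0<i_j<|\alpha_j| .
\]
Let $\Sigma_k$ be the sum of $\prod_{j=1}^{k+1}p(\beta_j)^2p(\alpha_j)$ over these chains. By \eqref{eq:mindeg}, $\Sigma_k\ge\omega(\alpha_0)32^{-k}$.

For an upper bound, fix $\beta_1,\dots,\beta_{k+1}$ and $1\le j\le k$. Let $x$ be the end of $\beta_j$ and $y$ the start of $\beta_{j+1}$. Let $A_j$ be the total weight of the walks $\gamma_j$ of positive length from $x$ to $y$ for which $\beta_j\gamma_j\beta_{j+1}$ is NB. A pair $(\alpha_j,i_j)$ consists of two such walks, one of them reversed. So the sum of $p(\alpha_j)$ over these pairs is at most $A_j^2$. By \eqref{eq:reroot} and \eqref{eq:cs}, it is also at most $\varphi(x)^2\varphi(y)^2$. Hence it is at most $A_j\varphi(x)\varphi(y)$.

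The sum over $\alpha_{k+1}$ is at most one, and $p(\beta_j)^2\le p(\beta_j)$. Therefore $\Sigma_k$ is at most a sum over NB walks $\beta_1\gamma_1\cdots\gamma_k\beta_{k+1}$ with $2k$ distinct marked interior positions, each counted with its weight times the product of $\varphi$ over the marks. This is at most $6^{-2k}$ times the finite sum \eqref{eq:finite}. Since $36>32$, we reach a contradiction as $k\to\infty$. This proves the claim, and so
\begin{equation}\label{eq:simple}
2\Gamma(p)\ge(7/8-o(1))\Lambda .
\end{equation}

\emph{Step 3: most cycles have few chords.} A \emph{chord} of a cycle $C$ is a path, other than an edge of $C$, that joins two distinct vertices of $C$ and has no other vertex on $C$. Let $\chi(C)$ be the total weight of the chords of $C$.

For $x\ne y$, index a symmetric matrix $D_{xy}$ by the paths from $x$ to $y$. Its entry at $(\gamma,\gamma')$ is $\sqrt{p(\gamma)p(\gamma')}$ if the two paths are distinct and internally disjoint, and is zero otherwise. Then $\mathrm{tr}\,D_{xy}^2$ is twice the weight of the cycles through $x$ and $y$, so it is at most the left side of \eqref{eq:cs}. Also, $\mathrm{tr}\,D_{xy}^3$ is twice the weight of the pairs formed by a cycle and one of its chords with ends $x,y$. Since $\mathrm{tr}\,D_{xy}^3\le(\mathrm{tr}\,D_{xy}^2)^{3/2}$, the bounds \eqref{eq:cs} and \eqref{eq:size} give
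\begin{equation}\label{eq:chords}
\sum_Cp(C)\chi(C)\le\sum_{x\ne y}\varphi(x)\varphi(y)\sum_\gamma m(\gamma)n_x(\gamma)n_y(\gamma)=o(1)\Lambda .
\end{equation}

\emph{Step 4: the measure.} Lemma~\ref{lem:visits} with $S=V$ and Markov's inequality give a length $k_0\lesssim\log^7(3K|V|/\Lambda)$ such that the longer cycles have total weight at most $\Lambda/16$. Call $C$ \emph{good} if $|C|\le k_0$ and $\chi(C)\le1$. By \eqref{eq:simple} and \eqref{eq:chords}, the good cycles have total weight $\Gamma'\ge\Lambda/4$ when $i_0$ is large. Let $\pi(C)=p(C)/\Gamma'$ on the good cycles.

If $C'$ shares an edge with $C$, then $C'\setminus C$ is an edge-disjoint union of chords of $C$. At most two cycles $C'$ have the same set $C'\setminus C$, because any two such cycles differ by an even subset of $C$. So for good $C$, the sum of $p(C'\setminus C)$ over these $C'$ is at most $2e^{\chi(C)}\le2e$. Pairs of edge-disjoint cycles contribute at most one to the energy. Thus
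\[
\calE_p(\pi)=\frac1{\Gamma'^2}\sum_{C,C'\text{ good}}p(C)\,p(C'\setminus C)\le1+\frac{2e}{\Gamma'}\le1+\frac{22}\Lambda .\qedhere
\]
\end{proof}

\subsubsection*{Reduction to a flat graph}
From now on, \emph{flat} means $\epsilon_0$-flat. In a flat graph, $g$ is positive definite with diagonal at most $2$, so all entries of $g$ are at most $2$.

To \emph{split} a vertex is to replace it by several copies and distribute its edges among them. A \emph{reduction} of $p$ is a weighted graph obtained by splitting vertices, lowering weights, and deleting edges or vertices.

\begin{lemma}\label{lem:reduce}
There is an integer $N_0=N_0(\theta,K)$ with the following property. Suppose that $p$ has no flat reduction with $\Lambda=K$. Then:
\begin{itemize}
\item[(a)] from every reduction of $p$, one can delete at most $N_0$ vertices to obtain a flat graph with $\Lambda<K$;
\item[(b)] $\Gamma(p)\lesssim1$.
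\end{itemize}
\end{lemma}

\begin{proof}
Scaling all weights down preserves flatness and changes $\Lambda$ continuously. So every flat reduction of $p$ has $\Lambda<K$.

(a) Let $q$ be a reduction of $p$, with vertex set $V'$. For $t\in[0,1]^{V'}$, put $q^t_{xy}=\sqrt{t_xt_y}\,q_{xy}$. The function
\[
t\mapsto\epsilon_0\sum_x\log t_x-\Lambda(q^t)
\]
is upper semicontinuous, and it is finite for small positive $t$. It therefore has a maximizer $t$, at which all $t_x>0$ and $q^t$ is subcritical. The derivative of $\Lambda(q^t)$ in $\log t_x$ is the value of $r_1(x)$ in $q^t$. Hence $r_1(x)\le\epsilon_0$ for all $x$, with equality on $S=\{x:t_x<1\}$. So $q^t$ is flat and $\Lambda(q^t)<K$.

If $S$ is nonempty, Lemma~\ref{lem:visits} gives $\epsilon_0|S|\lesssim\sqrt{|S|}$, so $|S|\le N_0$ for a constant $N_0$. Deleting $S$ from $q$ leaves a subgraph of $q^t$, which proves (a).

(b) Let $S$ be the set that (a) provides for $p$ itself, and put $J=N_0+1$. We first enlarge $S$ to a set $S_1$, with $|S_1|\le N_1:=N_0+N_0^2J$, such that
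\begin{equation}\label{eq:potential}
\begin{gathered}
\text{for all $v\notin S_1$ and $y\in S_1$, the paths from $v$ to $y$}\\
\text{that meet $S_1$ only at $y$ have total weight at most $4J$.}
\end{gathered}
\end{equation}
Fix $y\in S$, and let $A$ be a set of edges from $y$ to $V\setminus S$. Call $A$ \emph{$b$-small} if there is $X\subset V\setminus S$ with $|X|\le N_0$ and the following property. For every $v\notin S\cup X$, the paths from $v$ to $y$ that end with an edge of $A$ and meet $S\cup X$ only at $y$ have total weight at most $b$.

A single edge adds at most $2$ to this weight, because $g\le2$ after the deletion of $S$. Adding edges greedily, we partition the edges from $y$ to $V\setminus S$ into groups that are all $4$-small and of which only the last can be $2$-small.

There are at most $J$ groups. Otherwise, delete $S\setminus\{y\}$, split $y$ according to the groups, and apply (a). The copy of $y$ belonging to some group other than the last survives. The bound $g\le2$ then shows that this group is $2$-small, a contradiction.

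Let $S_1$ consist of $S$ and the sets $X$ that witness $4$-smallness, over all groups and all $y\in S$. Then \eqref{eq:potential} holds for $y\in S$. For $y\in S_1\setminus S$, it follows from the bound $g\le2$ outside $S$.

A \emph{bridge} is either a path of length at least two that meets $S_1$ exactly at its ends, or a cycle with exactly one vertex in $S_1$. Every bridge has exactly two edges incident to $S_1$, which we call its end edges. Let $\Omega$ be the total weight of the bridges. By \eqref{eq:potential}, the bridges with a given end edge have weight at most $b:=4JN_1$, and those through a given vertex outside $S_1$ have weight at most $b^2$.

Color the edges leaving $S_1$ independently and uniformly with $J$ colors. Let $\Omega_i$ be the weight of the bridges whose end edges both have color $i$. Its mean is $\Omega/J^2$ and its variance is at most $2b\Omega$. If $\Omega>8bJ^5$, then by Chebyshev's inequality some coloring has $\Omega_i\ge\Omega/(2J^2)$ for all $i$.

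For such a coloring, delete the edges inside $S_1$, split each vertex of $S_1$ by color, and apply (a). For some color $i$, no copy of that color is deleted. The bridges of color $i$ that are lost have weight at most $N_0b^2$. Those that survive have weight at most $2N_1^2$, since $g\le2$. Thus $\Omega\lesssim1$ in all cases.

A cycle that meets $S_1$ is an edge-disjoint union of bridges and of edges inside $S_1$. The other cycles have total weight less than $K$. Therefore $\Gamma(p)\le K+\exp(\Omega+N_1^2)\lesssim1$.
\end{proof}

\subsubsection*{Completion of the proof}
(i) Take $K=\max\{1,22/\epsilon\}$. If $\Gamma(p)$ is large enough, Lemma~\ref{lem:reduce}(b) gives a flat reduction $q$ with $\Lambda(q)=K$. After discarding isolated vertices, $q$ has at most $n^2$ vertices. Lemma~\ref{lem:poisson} gives a measure on cycles of $q$ of length $\lesssim\log^7n$, with energy at most $1+\epsilon$.

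Each cycle $C$ of $q$ is a nonempty even edge set of $p$, so it contains a cycle $\widehat C$ of $p$. We have $p(\widehat C\cap\widehat C')\ge q(C\cap C')$. The image of the measure under $C\mapsto\widehat C$ is therefore as required.

(ii) Take $K=1$. Let $s$ be the largest number in $(0,1]$ for which $sp$ is flat and $\Lambda(sp)\le1$. If $s=1$, then $\Lambda(sp)\ge2\Gamma(p)$. Otherwise, either $\Lambda(sp)=1$, or $r_1(x)=\epsilon_0$ at some vertex $x$ of $sp$. In the latter case, Lemma~\ref{lem:visits} with $S=\{x\}$ gives $\Lambda(sp)\gtrsim1$. So $\Lambda(sp)\gtrsim\min\{\Gamma(p),1\}$ in all cases. Apply Lemma~\ref{lem:poisson} to $sp$, and note that $\calE_p\le\calE_{sp}$. \qed

\subsection{Proofs of the Corollaries}
Let $\mathcal G$ be a random graph with independent edges of probabilities $p_e$. The variable
\[
R_\pi=\sum_C\pi(C)\,\one\{C\subset\mathcal G\}/p(C)
\]
has mean one and second moment $\calE_p(\pi)$.

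\begin{proof}[Proof of Corollary \ref{cor:alg}]
The energy is a convex quadratic function of $\pi$, since it equals $\EE[R_\pi^2]$. Minimize it to within $1/n$ over measures on cycles of length at most $\log^8n$, with weights $\tau_e$. There are at most $\exp(O(\log^9n))$ such cycles. If some test has vanishing error, then $\Gamma_n\to\infty$, and the minimum tends to one by Theorem~\ref{thm:energy}(i). Conclude by \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:host}]
Let $(d-1)\tau_0\ge1$, and suppose that $\Gamma_n\le A$ along a subsequence. Cycles of a reduction are even sets of the original graph, so every reduction has $\Gamma\le e^A$ by \eqref{eq:second}. By Lemma~\ref{lem:poisson}, there is no flat reduction with $\Lambda=K:=5e^A$.

Delete at most $N_0$ vertices as in Lemma~\ref{lem:reduce}(a), and let $\lambda$ be the spectral radius of the unweighted non-backtracking matrix of the remaining graph. Lemma~\ref{lem:boost}, applied to all remaining vertices, gives $\tau_0\lambda<\exp(-c/\log^6n)$.

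The remaining graph has average degree at least $d-O(\log^{-7}n)>2$. Successively removing vertices of degree at most one does not lower this average. A graph with $n'$ vertices, minimum degree at least two and average degree $d'$ has at least $n'd'(d'-1)^{k-1}$ NB walks of length $k$ \cite{AHL}. Hence $\lambda\ge d-1-O(\log^{-7}n)$, a contradiction for large $n$. So $\Gamma_n\to\infty$, and Theorem~\ref{thm:main} applies.

In the pairing model for $d$-regular graphs, the expected number of $k$-cycles is
\[
\frac1{2k}\prod_{i=0}^{k-1}\frac{(n-i)d(d-1)}{dn-2i-1}\le\frac{(d-1)^k}{k}.
\]
The pairing is simple with probability bounded away from zero. Thus $\EE[\Gamma_n]=O(1)$ when $(d-1)\tau_0<1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:perc}]
(i) The graph $\mathcal G$ has a cycle with probability at least $\PP(R_\pi>0)\ge1/\calE_p(\pi)$. If $\Gamma(p)\to\infty$, this tends to one by Theorem~\ref{thm:energy}(i). Conversely, by Harris's inequality $\mathcal G$ is a forest with probability at least $\prod_C(1-p(C))\ge\exp(-\Gamma(p)/(1-\theta))$.

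(ii) Let $\mu_e$ and $\nu_e$ have densities $1\pm\tanh J_e$ with respect to the law of $J_e$. Then the ratio in the statement is $Y_n$ under $\QQ_n$. It tends to zero in probability exactly when $\PP_n$ and $\QQ_n$ are asymptotically orthogonal. Apply Theorem~\ref{thm:main}(i) and \eqref{eq:second}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For two symmetric communities, detection is governed on every network by the total information carried by cycles. Two questions are left open. The first is whether the bound $\tau_e\le\theta$ can be removed from the exact criterion; without it we obtain only Remark~\ref{rem:theta}. The second is whether the quasi-polynomial test can always be replaced by one that runs in polynomial time.

\appendix
\section{Proof of Lemma \ref{lem:compare}}
It suffices to treat a connected graph. For vertices $\tilde x,\tilde y$ of the covering tree, let $\tilde g(\tilde x,\tilde y)$ be the weight of the path between them. Direct substitution gives $\widetilde H\tilde g=I$. Summing over the lifts $\tilde y$ of $y$ gives $Hg=I$. The same holds for the weights $sp$, $0\le s\le1$. So the corresponding matrices $H(s)$ are all invertible. Since $H(0)=I$, they are all positive definite.

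\paragraph{Lazy walks.}
Let $\lambda\ge\max_s\|H(s)\|$, and put $P=I-H/\lambda$ and $\widetilde P=I-\widetilde H/\lambda$. These matrices have nonnegative entries, $0\preceq P\prec I$, and $\sum_{k\ge0}P^k=\lambda g$. Iterating $\lambda\tilde g=I+\widetilde P\lambda\tilde g$ gives $\sum_k\widetilde P^k\le\lambda\tilde g$ entrywise. Both sides have the same finite sum over the lifts of a vertex, so equality holds.

A \emph{lazy walk} may move to a neighbor or stay put, and its weight is the product of the entries of $P$ along it. A closed lazy walk is \emph{contractible} if its lift is closed. Let $\Lambda'$ be the sum of weight divided by length over all rooted, closed, non-contractible lazy walks. We claim that $\Lambda'=\Lambda$.

Replace $p$ by $sp$, keep $\lambda$ fixed, and let a dot denote the derivative in $s$. The series may be differentiated term by term, since $\max_s\|P(s)\|<1$. Rotating each walk so that the differentiated step comes first gives
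\[
\dot\Lambda'=-\sum_{x,y}\dot H_{xy}\big(g(y,x)-\tilde g(\tilde y,\tilde x)\big),
\]
where $x,y$ are equal or adjacent, and so are their lifts $\tilde x,\tilde y$. Here $\tilde g(\tilde y,\tilde x)$ equals $1$ or $sp_{xy}$ respectively. For the weight $q=sp_e$ of an edge,
\[
2\,\frac{d}{ds}\frac{q^2}{1-q^2}-2q\,\frac{d}{ds}\frac{q}{1-q^2}=-\frac{d}{ds}\log(1-q^2).
\]
Integrating from $s=0$ to $s=1$ therefore gives $\Lambda'=-\log\det H-\sum_e\log(1-p_e^2)$. The weighted Ihara--Bass formula \cite{WF} states that
\[
\det(I-B)=\det H\prod_e(1-p_e^2).
\]
Hence $\Lambda'=-\log\det(I-B)=\Lambda$, as claimed.

\paragraph{The walk observed on $M$.}
For $x,y\in M$, let $P_M(x,y)$ be the total weight of the lazy walks of positive length from $x$ to $y$ with no intermediate visit to $M$. Then $\sum_jP_M^j=\lambda g_M\succeq I$, and so $P_M=I-(\lambda g_M)^{-1}\succeq0$.

Let $a_j\ge0$ be the contribution of the non-contractible walks to $\mathrm{tr}\,P_M^j$. Rerooting walks at their visits to $M$, as in \eqref{eq:reroot}, shows that
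\[
\sum_{j\ge1}\frac{a_j}j\le\Lambda'\le K .
\]

To bound the contractible walks, restrict $\widetilde P$ to a finite subtree. The restriction of $I-\widetilde P$ is positive definite, because $\sum_k\widetilde P^k$ converges. Its Schur complement on the lifts of $M$ is at least $I/(\lambda U)$, by \eqref{eq:hardy}. The analogue of $P_M$ on the subtree is thus a nonnegative symmetric matrix whose largest eigenvalue, and hence whose norm, is at most $1-1/(\lambda U)$. Exhausting the tree, we see that the contractible walks contribute at most $N(1-1/(\lambda U))^j$ to $\mathrm{tr}\,P_M^j$. Since $P_M\succeq0$,
\[
a_j\ge\Big(1-\frac1{\lambda\|g_M\|}\Big)^j-N\Big(1-\frac1{\lambda U}\Big)^j .
\]
Divide by $j$, sum over $j\ge\lambda U\log N$, and let $\lambda\to\infty$. This gives
\[
K\ge\int_{U\log N}^\infty\big(e^{-t/\|g_M\|}-Ne^{-t/U}\big)\frac{dt}t\ge\log\frac{\|g_M\|}{U\log N}-2,
\]
where we used $\log(1/a)-1\le\int_a^\infty e^{-t}\,dt/t\le e^{-a}/a$ for $a>0$. \qed

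\section{Proof of Lemma \ref{lem:flat}}
Let $p$ be $\epsilon$-flat, and put $\epsilon'=\sum_{j\ge1}j\min\{\epsilon,2^{-j}\}$. Choose $\epsilon<(1-\theta^2)\eta$ so small that
\[
\epsilon'<(\eta-\epsilon)(\eta-\epsilon-\theta^2\eta).
\]
In particular $\epsilon'<\eta$. A loop rooted at $x$ with $n_x=j$ is a concatenation of $j$ closed NB walks at $x$. Such loops therefore have total weight at most $\min\{\epsilon,u(x)^j\}$. By \eqref{eq:reroot}, $u(x)\le1/2$ implies $r_2(x)\le\epsilon'$. So it suffices to prove that $\max u\le\eta$.

Suppose not. After scaling all weights down, we may assume that $\max u=u(x)=\eta$. A closed NB walk of positive length at $x$ that is not a loop leaves $x$ and returns through the same neighbor $v$. Let $\lambda_v$ be the total weight of these walks. Then
\[
\lambda_v\le p_{xv}^2u(v)\le\theta^2\eta,\qquad\sum_v\lambda_v\ge\eta-\epsilon .
\]
Two such walks through different neighbors concatenate to a loop rooted at $x$, and a loop $\gamma$ arises in at most $n_x(\gamma)$ ways. Hence
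\[
\epsilon'\ge r_2(x)\ge\sum_{v\ne v'}\lambda_v\lambda_{v'}\ge(\eta-\epsilon)(\eta-\epsilon-\theta^2\eta),
\]
a contradiction. \qed

\end{document}
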